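# DOUBLE WELLS AND THE FRANK–WOLFE THEOREM

Claude

*Autonomous unpublished manuscript*

Perold found a class of functions each of which, on any polyhedron, either attains its infimum or is unbounded below on a halfline. We prove this alternative for a strictly larger class. It contains every polynomial with at most one strict local minimum on each line, hence all cubic and quasi-convex polynomials. It also contains every continuous function whose fourth divided differences along lines are nonpositive. Two converses are proved. In two or more variables, consider a closed, affinely invariant convex cone of continuous functions that contains the constants. Its members satisfy the alternative on all polyhedra only if they lie in the new class. Second, the whole class satisfies the alternative on a nonempty closed convex set exactly when that set is the union of a polyhedron and a compact set.

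*Key words:* Frank–Wolfe Theorem, Polynomial Programming, Higher Order Concavity, Polyhedral Sets.

## 1. Introduction

Say that *the alternative holds* for a function $f$ on a set $C$ if $f$ attains its infimum on $C$ or is unbounded below on a halfline in $C$. Write $\mathcal F$ for the class of continuous functions $f:\mathbf R^n\to\mathbf R$ for which it holds on every polyhedron. By the theorems of Frank and Wolfe [6] and Eaves [5], quadratic functions are in $\mathcal F$. Perold [15] extended this to a class $\mathcal G$ built recursively from concave and norm-coercive functions.

Two further families have been treated, by separate arguments. Attainment for cubic polynomials is due to Andronov, Belousov and Shironin [1]; see Klatte [7] for a full proof, and [4, 7] for the unbounded case. Convex and quasi-convex polynomials are treated in [2, 14], and Martínez-Legaz, Noll and Sosa [12] showed that one nonempty convex sublevel set suffices for a polynomial to attain a finite infimum. These last three papers also allow certain nonpolyhedral feasible sets, as do [9, 10, 11] for quadratic objectives. General existence criteria in terms of asymptotic directions are given in [3].

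The alternative fails in the plane for both of the functions
$$e^{x_1}\qquad\text{and}\qquad (x_2-x_1^2)^2-x_1. \tag{1}$$
The second is unbounded below on a parabola, yet tends to $+\infty$ on every halfline. Perold asked which features of quadratics, and which features of polyhedra, account for the Frank–Wolfe theorem.

We take up both questions. We define a class $\mathcal H$ by conditions on the shape of a function along lines, and our main result is
$$\mathcal G\subsetneq\mathcal H\subset\mathcal F .$$
On polyhedra, one short proof then gives Perold's theorem together with the results for cubic and quasi-convex polynomials just quoted. Further members of $\mathcal H$ are:

- polynomials of any degree with at most one strict local minimum on each line;
- continuous functions with nonpositive fourth divided differences along lines, among them all quartics with nonpositive leading form;
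- sums of a cubic and of powers $|\ell_i(x)|^{p_i}$ of affine functions, with $p_i\in(0,1]\cup[2,3]$.

Section 6 shows that the result is best possible in two senses. For $n\ge2$, a closed, affinely invariant convex cone of continuous functions containing the constants lies in $\mathcal F$ if and only if it lies in $\mathcal H$, and if and only if it omits the two functions (1). Also, the nonempty closed convex sets on which all of $\mathcal H$ satisfies the alternative are the unions of a polyhedron and a compact set. On the way we show that $\mathcal G$ is closed under all affine substitutions, which was left open in [15, Section 6(iii)].

## 2. Notation and definitions

A *polyhedron* is a nonempty set $\{x:Ax\le b\}$, and a *flat* is an affine subspace. A *halfline* is a set $\{x+td:t\ge0\}$ with $d\ne0$. The segment joining $x$ and $y$ is $[x,y]$. Convex cones contain the origin but need not be closed.

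A function is *norm-coercive* on a flat $L$ if $|f(x)|\to\infty$ as $\|x\|\to\infty$ in $L$. Perold's class is defined by induction on $n$. A continuous $f:\mathbf R^n\to\mathbf R$ is in $\mathcal G$ if it is norm-coercive, or concave, or if the following holds. After a nonsingular linear change of variables, the variables split into two nonempty groups $(u,v)$ such that each $f(u,\cdot)$ is concave and each function $u\mapsto f(u,Au+b)$ is in $\mathcal G$.

The divided difference of a function $g$ of one variable at distinct points is written $g[t_0,\dots,t_k]$. It is symmetric in the points, $g[t]=g(t)$, and
$$g[t_1,\dots,t_k,s']-g[t_1,\dots,t_k,s]=(s'-s)\,g[t_1,\dots,t_k,s,s']. \tag{2}$$
We call $f$ *4-concave* on a polyhedron $D$ if all fourth divided differences of each function $t\mapsto f(x+td)$, on the interval where $x+td\in D$, are nonpositive. This is one of Popoviciu's higher order convexity conditions [16]. For a $C^4$ function on $\mathbf R^n$ it says that the fourth derivative along every line is nonpositive.

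An *invariant cone* on $\mathbf R^n$ is a set of continuous functions which contains the constants and is closed under nonnegative linear combinations, composition with affine maps $\mathbf R^n\to\mathbf R^n$, and locally uniform limits. The quadratics, the concave functions, and the continuous 4-concave functions are three examples. Approximation by Riemann sums shows that an invariant cone on $\mathbf R$ containing $g$ also contains
$$t\mapsto\int_{s_0}^{s_1} g(b+\lambda(s+t))\,\phi(s)\,ds \tag{3}$$
for all real $b,\lambda$, all $s_0<s_1$, and all continuous $\phi\ge0$.

## 3. The class $\mathcal H$ and some examples

**Definition 3.1.** Let $D$ be a polyhedron and $f:D\to\mathbf R$.

(i) The function $f$ is *rigid* on $D$ if, whenever it is bounded on a halfline $\{x+td:t\ge0\}\subseteq D$, the function $t\mapsto f(x+td)$ is nondecreasing on the whole interval $\{t\in\mathbf R:x+td\in D\}$.

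(ii) Let $L$ be a flat. A point $x\in D\cap L$ is *enclosed* relative to $L$ if every halfline of $L$ starting at $x$ contains a point $y\in D$ with $f(y)>f(x)$. A *chain of wells* in $D$ is a sequence $\{x^k\}$ of points, all enclosed relative to the same flat, such that
$$\|x^k\|\to\infty,\qquad f(x^1)>f(x^2)>\cdots,\qquad \sup_{[x^k,x^{k+1}]}f\to+\infty .$$

(iii) A continuous $f:\mathbf R^n\to\mathbf R$ is in $\mathcal H$ if $\mathbf R^n$ is a finite union of polyhedra on each of which $f$ is rigid and has no chain of wells.

Both rigidity and the absence of chains pass from $D$ to any polyhedron contained in $D$. The word "rigid" is borrowed from [12, Remark 6], where a stronger property is used.

Chains can often be excluded by looking at one line at a time. A *double well* in $D$ consists of five points $p_0,\dots,p_4$ of $D$, lying on a line in this order, with
$$f(p_0)>f(p_1)<f(p_2)>f(p_3)<f(p_4).$$

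**Lemma 3.2.** *A function with no double well in $D$ has no chain of wells in $D$.*

**Proof.** Given a chain, take $k$ large and put $p_1=x^k$, $p_3=x^{k+1}$. Some point $p_2$ between them has a larger value than both. Since $p_1$ and $p_3$ are enclosed, the two halflines extending $[p_1,p_3]$ supply $p_0$ and $p_4$. ∎

**Examples 3.3.** (i) *Every polynomial with at most one strict local minimum on each line is in $\mathcal H$.*

A polynomial bounded on a halfline is constant on the whole line, so all polynomials are rigid. A double well would produce two strict local minima on its line. This example includes all polynomials of degree at most three and all quasi-convex polynomials.

(ii) *A 4-concave function on $D$ is rigid and has no double well in $D$. Hence every continuous 4-concave function on $\mathbf R^n$ is in $\mathcal H$.*

At a double well, the consecutive first divided differences have signs $-,+,-,+$. The second ones then have signs $+,-,+$, the third ones have signs $-,+$, and the fourth is positive. So there is no double well.

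For rigidity, let $g(t)=f(x+td)$ be bounded for $t\ge0$. By (2) and induction on $k$, we have $g[t_1,\dots,t_k,s]\to0$ as $s\to+\infty$ for each $k\geq1$. By (2) and 4-concavity, $g[t_1,t_2,t_3,s]$ is nonincreasing in $s$. Thus all third divided differences are nonnegative. It follows that $g[t_1,t_2,s]$ is nondecreasing in $s$, so all second divided differences are nonpositive. Finally $g[t_1,s]$ is nonincreasing in $s$, hence nonnegative. Therefore $g$ is nondecreasing.

In particular, $\mathcal H$ contains all functions
$$c(x)-q(x)-\sum_i e^{\ell_i(x)},$$
where $c$ is a polynomial of degree at most three, $q$ is a nonnegative quartic form, and the $\ell_i$ are finitely many affine functions.

(iii) *Let $c$ and the $\ell_i$ be as above. Then*
$$f(x)=c(x)+\sum_i\gamma_i|\ell_i(x)|^{p_i}$$
*is in $\mathcal H$ whenever $p_i>0$ and $\gamma_i(p_i-1)(p_i-2)(p_i-3)\le0$ for all $i$.*

The function $\gamma_it^{p_i}$ has nonpositive fourth derivative for $t>0$, so by continuity it is 4-concave on $[0,\infty)$. The hyperplanes $\ell_i=0$ cut $\mathbf R^n$ into finitely many polyhedra on which every $|\ell_i|$ is affine. On each of these, $f$ is 4-concave and (ii) applies.

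(iv) *Every member of $\mathcal G$ is in $\mathcal H$.* This is Theorem 4.2 below.

**Remark.** The function $f(x)=x_1^3+x_2^3-x_1^2x_2^2$ is in $\mathcal H$ by (ii). It changes sign on every circle about the origin, so it is not norm-coercive. Its Hessian is positive definite at $(\varepsilon,\varepsilon)$ for small $\varepsilon>0$, so there is no direction along which it is everywhere concave. Hence $f\notin\mathcal G$. Nor is it cubic or quasi-convex, since $f(t,-t)=-t^4$.

## 4. Preliminary results

We first remove the recursion from the definition of $\mathcal G$.

**Theorem 4.1.** *A continuous $f:\mathbf R^n\to\mathbf R$ is in $\mathcal G$ if and only if it has the following property.*

(P) *For every flat $L$ of positive dimension, either $f$ is norm-coercive on $L$, or there is $d\neq0$ parallel to $L$ such that $f$ is concave on every line of $L$ with direction $d$.*

*Moreover, if $f\in\mathcal G$ and $T:\mathbf R^k\to\mathbf R^n$ is any affine map, then $f\circ T\in\mathcal G$.*

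**Proof.** Property (P) passes from $f$ to $f\circ T$. Indeed, let $L$ be a flat in $\mathbf R^k$. Either $T$ maps $L$ isomorphically onto a flat, or $f\circ T$ is constant along some direction parallel to $L$. So it is enough to prove the equivalence, which we do by induction on $n$. For $n=1$ it is immediate.

Suppose (P) holds, and apply it to $L=\mathbf R^n$. If $f$ is not norm-coercive, choose coordinates $(u,v)$ with $d$ spanning the $v$-axis. The functions $u\mapsto f(u,Au+b)$ have (P), so they are in $\mathcal G$ by induction. Thus $f\in\mathcal G$.

Conversely, let $f\in\mathcal G$. Norm-coercive functions and concave functions have (P), so assume a splitting $(u,v)$ as in Section 2. If $L$ is parallel to a nonzero vector $(0,v)$, take that vector as $d$. Otherwise $(u,v)\mapsto u$ is injective on $L$, and $L$ lies in some graph $v=Au+b$. The induction hypothesis for $u\mapsto f(u,Au+b)$ gives the conclusion on $L$. ∎

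**Theorem 4.2.** *Every $f\in\mathcal G$ is rigid on $\mathbf R^n$ and has no chain of wells.*

**Proof.** If $f$ is bounded on a halfline, then by (P) it is concave on the line containing it. A concave function on $\mathbf R$ that is bounded below on $[0,\infty)$ is nondecreasing. This proves rigidity.

Suppose $\{x^k\}$ is a chain of wells with flat $L$. A concave function on a line cannot exceed its value at a point on both sides of that point. Since the $x^k$ are enclosed, (P) forces $f$ to be norm-coercive on $L$. Hence $f(x^k)\to-\infty$.

As in [15, Theorem 4.7], take a closed ball $B$ of $L$ outside which $f\ne0$. Then $f$ has constant sign on each component of $L\setminus B$. There is one component if $\dim L\ge2$, and there are two if $\dim L=1$. In either case, for large $k$ the segment $[x^k,x^{k+1}]$ lies in the union of $B$ and components on which $f<0$. So $f$ is bounded above on these segments, uniformly in $k$. This is a contradiction. ∎

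The remaining three lemmas are needed only in Section 6.

**Lemma 4.3.** *An invariant cone on $\mathbf R$ that contains a positive, nondecreasing, unbounded function $g$ contains $e^t$.*

**Proof.** Fix $R\ge1$ and $0<\varepsilon<1$. It suffices to find $G$ in the cone with
$$e^t\le G(t)\le(1+2\varepsilon)e^t\qquad(0\le t\le R), \tag{4}$$
because $e^{-R/2}G(t+R/2)$ then satisfies the same bounds for $|t|\le R/2$. Put $M=2Re^R/\varepsilon$. Choose an integer $m\ge2$ with $\varepsilon(1+\varepsilon)^{m-2}>2eMR$, and put $N=mR$.

Call a pair $(b,\lambda)$ with $\lambda>0$ *steep* if
$$g(b)\ge Mg(a)e^{(b-a)/\lambda}\quad\text{for some }a<b.$$
For large $b$ the pair $(b,b)$ is steep, with $a=0$. We claim that some steep pair satisfies
$$g(b+\lambda s)\le eMg(b)e^s\qquad(0\le s\le N). \tag{5}$$
If a steep pair violates (5) at $s$, then $s>0$. Set $b'=b+\lambda s$ and $\lambda'=\lambda N/(N+1)$. Since $(b'-b)/\lambda'\le s+1$, the pair $(b',\lambda')$ is steep, and $g(b')\ge2g(b)$. If this step could be repeated indefinitely, the values of $g$ would tend to infinity at points not exceeding $b+N(N+1)\lambda$. This is impossible, and the claim follows.

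Fix a steep pair satisfying (5), with its point $a$. Put
$$\alpha=\frac{a-b}{\lambda}<0,\qquad w(s)=\frac{g(b+\lambda s)}{g(b)}e^{-s},\qquad I_j=\int_\alpha^{jR}w(s)\,ds .$$
Steepness gives $w(\alpha)\le1/M$. As $g$ is nondecreasing, $w\le e^R/M$ on $[\alpha-R,\alpha]$, and $w(s)\ge e^{-s}$ for $s\ge0$. Therefore
$$\int_{\alpha-R}^{\alpha}w(s)\,ds\le\frac\varepsilon2,\qquad I_j\ge\frac12\quad(j\ge1).$$
By (5), $I_m-I_{m-1}\le eMR$. Hence $I_{j+1}\le(1+\varepsilon)I_j$ for some $j$ with $1\le j<m$, since otherwise
$$I_m-I_{m-1}>\varepsilon(1+\varepsilon)^{m-2}/2>eMR.$$
For this $j$ define
$$G(t)=\frac1{I_j\,g(b)}\int_{\alpha-R}^{jR}g(b+\lambda(s+t))e^{-s}\,ds=\frac{e^t}{I_j}\int_{\alpha-R+t}^{jR+t}w(s)\,ds .$$
By (3), $G$ is in the cone. For $0\le t\le R$, the last integral is at least $I_j$ and at most $\varepsilon/2+I_{j+1}\le(1+2\varepsilon)I_j$. This is (4). ∎

The next two lemmas are forms of results of Klee [8] and Mirkil [13]. We include proofs of the versions needed.

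**Lemma 4.4.** *Let $K\subseteq\mathbf R^m$ be a convex cone and $Z\subseteq K$ a compact set. Suppose $K+\mathbf Rz$ is polyhedral for each $z\in Z$. Then there are a polyhedral cone $K'\subseteq K$ and an open set $U\supseteq Z$ with $K\cap U\subseteq K'$.*

**Proof.** Fix $z\in Z$. The cone $K+\mathbf Rz$ is generated by $z$, $-z$ and finitely many $q_i\in K$. By Carathéodory's theorem, each $v$ in this cone is a nonnegative combination of linearly independent generators. The coefficients are then at most $\kappa\|v\|$, with $\kappa>0$ independent of $v$.

If $q\in K$ and $\|q-z\|<1/\kappa$, we obtain $q-z=\sum\lambda_iq_i+\mu z$ with $\lambda_i\ge0$ and $|\mu|<1$. So $q$ is in the cone generated by $z$ and the $q_i$. Cover $Z$ by finitely many such balls, and let $K'$ be generated by all the corresponding vectors $z$ and $q_i$. ∎

**Lemma 4.5.** *Let $K\subseteq\mathbf R^m$ be a convex cone. Suppose that for all linear functions $a,b$ with $a\ge0$ on $K$ and $b\le0$ on $K\cap\ker a$, there is $M$ such that $b\le Ma$ on $K$. Then $K$ is polyhedral.*

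**Proof.** We first show that $K$ is closed. Let $z$ be in its closure. Among the linear $a$ with $a\ge0$ on $K$ and $a(z)=0$, allowing $a=0$, choose one for which $F=K\cap\ker a$ has least dimension.

Suppose $z\notin F$. Proper separation [17, Theorem 11.3] gives a linear $b$ with $\sup_Fb\le b(z)$ and $\inf_Fb<b(z)$. As $F$ is a cone, $\sup_Fb=0$. By hypothesis $b\le Ma$ on $K$, hence also at $z$. Thus $b(z)=0$, and $b$ does not vanish identically on $F$. The function $a'=a+(Ma-b)$ is nonnegative on $K$ and zero at $z$. But $K\cap\ker a'=F\cap\ker b$ has smaller dimension than $F$. This contradiction shows that $z\in F\subseteq K$.

Now use induction on $m$, the case $m=0$ being trivial. Let $Z$ be the compact set of unit vectors in $K$. For $z\in Z$, the orthogonal projection of $K$ onto $z^\perp$ inherits the hypothesis, so it is polyhedral. Hence $K+\mathbf Rz$ is polyhedral. Lemma 4.4 gives a polyhedral cone $K'$ with $Z\subseteq K'\subseteq K$, and so $K=K'$. ∎

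## 5. Proof of the main result: $\mathcal G\subsetneq\mathcal H\subset\mathcal F$

We prove a statement that involves only the values of $f$ on the feasible set. The reduction to the relative boundary goes back to Frank and Wolfe [6].

**Theorem 5.1.** *Let $C$ be a polyhedron, and let $f:C\to\mathbf R$ be lower semicontinuous and rigid on $C$. Then at least one of the following holds:*

(a) *$f$ attains its infimum on $C$;*

(b) *$f$ is unbounded below on a halfline in $C$;*

(c) *$C$ contains a chain of wells $\{x^k\}$ with $f(x^k)\to\inf_Cf$.*

**Proof.** Assume that (a) and (b) fail, and put $\rho=\inf_Cf\ge-\infty$. Among the polyhedra $P\subseteq C$ with $\inf_Pf=\rho$, choose one of least dimension. After intersecting $P$ with a suitable closed orthant, we may assume that it contains no line. Since (a) fails, $\dim P\ge1$.

Let $L$ be the affine hull of $P$. The relative boundary $\partial P$ is a nonempty finite union of polyhedra of smaller dimension. Therefore
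$$\delta=\inf_{\partial P}f>\rho .$$
Put $S=\{x\in P:f(x)<\delta\}$.

*Step 1: $f$ is unbounded above on every halfline in $P$ that starts in $S$.* Let $\{x+td:t\ge0\}$ be such a halfline, and suppose $f$ is bounded above on it. Since (b) fails, $f$ is bounded on it. As $P$ contains no line, $x+t_0d\in\partial P$ for some $t_0\le0$. Rigidity gives
$$\delta\le f(x+t_0d)\le f(x)<\delta,$$
which is absurd.

*Step 2: every $x\in S$ is enclosed relative to $L$.* A halfline of $L$ starting at $x$ either stays in $P$ or meets $\partial P$. In the first case Step 1 applies. In the second it contains a point of $C$ where $f\ge\delta>f(x)$.

*Step 3: construction of the chain.* Choose $y^j\in S$ with $f(y^j)$ strictly decreasing to $\rho$. By lower semicontinuity, a cluster point of $\{y^j\}$ would be a minimizer. So $\|y^j\|\to\infty$, and we may assume $y^j/\|y^j\|\to d$.

Fix $x\in S$ and $t\ge0$. For large $j$ the point
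$$x+t\,\frac{y^j-x}{\|y^j\|}$$
lies on $[x,y^j]\subseteq P$, and these points converge to $x+td$. Hence $x+td\in P$ and
$$\liminf_{j\to\infty}\ \sup_{[x,y^j]}f\ \ge\ f(x+td).$$
Since $t$ is arbitrary, Step 1 shows that $\sup_{[x,y^j]}f\to+\infty$ for every $x\in S$.

We can therefore select a subsequence $\{x^k\}$ of $\{y^j\}$, one term at a time, with $\sup_{[x^k,x^{k+1}]}f\ge k$. By Step 2 it is a chain of wells, and (c) holds. ∎

**Corollary 5.2.** *Let $f$ be lower semicontinuous and rigid on a polyhedron $C$; for instance, let $f$ be any polynomial. If $f$ has no double well in $C$, or if some sublevel set $\{x\in C:f(x)\le\gamma\}$ is nonempty and convex, then the alternative holds on $C$.*

**Proof.** In the first case Lemma 3.2 excludes (c). In the second, either (a) holds or $\gamma>\inf_Cf$. A chain as in (c) would then lie eventually in the sublevel set. So would its segments, on which $f$ would be bounded by $\gamma$. ∎

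**Theorem 5.3.** $\mathcal G\subsetneq\mathcal H\subset\mathcal F$.

**Proof.** The first inclusion is Theorem 4.2, and it is strict by the remark in Section 3. Let $f\in\mathcal H$, with polyhedra $D_i$ as in Definition 3.1(iii), and let $C$ be a polyhedron. By Theorem 5.1 the alternative holds on each nonempty $C\cap D_i$. Hence it holds on their finite union $C$. ∎

## 6. Two converse results

The first converse concerns the functions.

**Theorem 6.1.** *Let $\mathcal E$ be an invariant cone on $\mathbf R^n$, $n\ge2$. The following are equivalent:*

(a) $\mathcal E\subseteq\mathcal F$;

(b) *$\mathcal E$ contains neither $e^{x_1}$ nor $(x_2-x_1^2)^2-x_1$;*

(c) *every member of $\mathcal E$ is rigid on $\mathbf R^n$ and has no double well;*

(d) $\mathcal E\subseteq\mathcal H$.

*Moreover, the continuous 4-concave functions form the largest invariant cone on $\mathbf R^n$ that contains the quadratics and lies in $\mathcal F$.*

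**Proof.** We have (c)⇒(d) by Lemma 3.2, (d)⇒(a) by Theorem 5.3, and (a)⇒(b) because the functions (1) are not in $\mathcal F$. Assume (b).

Let $\mathcal E_1$ be the set of functions $g$ on $\mathbf R$ such that $x\mapsto g(x_1)$ is in $\mathcal E$. It is an invariant cone, and it contains $t\mapsto f(x+td)$ for all $f\in\mathcal E$ and all $x,d$. Also $g\circ\ell\in\mathcal E$ whenever $g\in\mathcal E_1$ and $\ell$ is affine. By (3), each member of $\mathcal E_1$ is a locally uniform limit of smooth members.

We claim that *the members of $\mathcal E$ are all convex, or all concave, or all 4-concave.* Suppose not. These three properties pass to limits, so there are smooth $g_1,g_2,g_3\in\mathcal E_1$ with $g_1''<0$ somewhere, $g_2''>0$ somewhere, and $g_3^{(4)}>0$ somewhere.

If $\mathcal E_1$ contains all polynomials of degree less than $k$ and a smooth function $g$, then for each $s$ it contains
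$$g^{(k)}(s)\,t^k=\lim_{\varepsilon\downarrow0}\frac{k!}{\varepsilon^k}\Big(g(s+\varepsilon t)-\sum_{i<k}\frac{g^{(i)}(s)}{i!}(\varepsilon t)^i\Big).$$
Apply this for $k=1,2,3,4$ in turn.

- For $k=1$, the function $g_3$ and the reflection $t\mapsto-t$ give $\pm t$.
- For $k=2$, the functions $g_1$ and $g_2$ give $\pm t^2$.
- For $k=3$, the function $g_3$ and reflection give $\pm t^3$.
- For $k=4$, the function $g_3$ gives $t^4$.

Since $6x_1^2x_2=(x_2+x_1)^3+(x_2-x_1)^3-2x_2^3$, it follows that $\mathcal E$ contains $x_1^4-2x_1^2x_2+x_2^2-x_1$. This contradicts (b) and proves the claim.

Concave functions are rigid and have no double well. The same holds for 4-concave functions by Example 3.3(ii). It remains to treat the case where all members of $\mathcal E$ are convex. Then there are no double wells. If some member is not rigid, $\mathcal E_1$ contains a nonconstant convex $g$ that is bounded on $[0,\infty)$. Such a $g$ is nonincreasing and bounded below, and it tends to $+\infty$ as $t\to-\infty$. Lemma 4.3 applies to $g(-t)$ plus a suitable constant. It yields $e^{x_1}\in\mathcal E$, contrary to (b). This proves (c).

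Finally, a cone containing the quadratics has both nonconvex and nonconcave members. If it lies in $\mathcal F$, the claim shows that its members are 4-concave. The cone of all continuous 4-concave functions lies in $\mathcal F$ by Example 3.3(ii) and Theorem 5.3. ∎

The second converse concerns the feasible set.

**Theorem 6.2.** *Let $C\subseteq\mathbf R^n$ be nonempty, closed and convex. The alternative holds on $C$ for every $f\in\mathcal H$ if and only if $C$ is the union of a polyhedron and a compact set.*

**Proof.** Sufficiency follows from Theorem 5.3 and continuity. For necessity we may assume that $C$ is unbounded. Let $K\subseteq\mathbf R^{1+n}$ be the closure of the cone generated by $\{1\}\times C$. By [17, Theorem 8.2], $(1,x)\in K$ exactly when $x\in C$, and $(0,d)\in K$ exactly when $d$ is in the recession cone of $C$. Put
$$Z=\{(0,d)\in K:\|d\|=1\}.$$

It suffices to show that $K+\mathbf Rz$ is polyhedral for every $z\in Z$. Indeed, take $K'$ and $U$ from Lemma 4.4. As $\|x\|\to\infty$ in $C$, all cluster points of $(1,x)/\|x\|$ lie in $Z$. So $(1,x)\in K'$ for every $x\in C$ of large norm. Thus $C$ is the union of the polyhedron $\{x:(1,x)\in K'\}$ and the intersection of $C$ with a closed ball.

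Suppose then that $K+\mathbf Rz$ is not polyhedral, where $z=(0,d)\in Z$. By Lemma 4.5 there are linear functions $\hat a,\hat b$ such that, on this cone, $\hat a\ge0$ and
$$\hat a=0\ \Rightarrow\ \hat b\le0, \tag{6}$$
while no inequality $\hat b\le M\hat a$ holds. Applying the first two properties to $\pm z$ gives $\hat a(z)=\hat b(z)=0$. So the affine functions $a(x)=\hat a(1,x)$ and $b(x)=\hat b(1,x)$ are constant along $d$.

For each $k\geq1$ there is $x^k\in C$ with $b(x^k)>2k\,a(x^k)\ge0$. Otherwise $\hat b\le2k\hat a$ would hold on $K$, and hence on $K+\mathbf Rz$. Moving $x^k$ along $d$, we may assume that the numbers $r_k=\|x^k\|_1$ increase strictly and satisfy
$$r_k\ge k^2,\qquad r_kb(x^k)\ge k.$$
Let $\theta$ be the piecewise linear function on $[0,\infty)$ interpolating $\theta(0)=0$ and $\theta(r_k)=k$. Then
$$\theta(r)\to\infty,\qquad \theta(r)/r\to0\qquad(r\to\infty). \tag{7}$$
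Define
$$f(x)=\|x\|_1\big(\theta(\|x\|_1)\,a(x)-b(x)\big).$$

*The alternative fails for $f$ on $C$.* We have $f(x^k)\le-k/2$, so $f$ is unbounded below on $C$. On a halfline in $C$, write $a=a_0+a_1t$ and $b=b_0+b_1t$, so that $a_0,a_1\ge0$.

- If $a_1>0$, then $f\to+\infty$.
- If $a_1=0<a_0$, then $b_1\le0$ by (6), and again $f\to+\infty$.
- If $a_0=a_1=0$, then $b_0,b_1\le0$ by (6), and $f\ge0$.

Thus $f$ is bounded below on every halfline in $C$.

*The function $f$ is in $\mathcal H$.* On each closed orthant it agrees with $h=|y|\,(\theta(|y|)a-b)$ for some linear function $y$. By Theorems 4.1 and 4.2, it is enough to check (P) for $h$.

Along any direction in which $y$ is constant, $h$ is affine. The only flats of positive dimension with no such direction are lines on which $y$ is a coordinate. On such a line,
$$h=|y|\,\big(c_1\,y\,\theta(|y|)+c_2\,y+c_3\,\theta(|y|)+c_4\big)$$
with constants $c_i$. By (7), the four functions in the bracket have strictly decreasing orders of growth. So on this line $h$ is either zero or norm-coercive. This proves (P).

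We have found $f\in\mathcal H$ for which the alternative fails on $C$, contrary to assumption. ∎

## 7. Concluding remarks

(i) Neither condition in the definition of $\mathcal H$ can be dropped. The first function in (1) has no double well, and the second is rigid.

(ii) The interval $[2,3]$ of exponents allowed for positive coefficients in Example 3.3(iii) cannot be extended to the right. For $3<p<4$, the function $x_2^2-2x_1^2x_2+|x_1|^p$ tends to $+\infty$ on every halfline and to $-\infty$ along $x_2=x_1^2$.

(iii) Perold observed that neither $\mathcal G$ nor $\mathcal F$ is closed under addition. Theorem 6.1 shows how far the quadratics can be enlarged inside $\mathcal F$, for $n\ge2$, if nonnegative combinations, affine substitutions and limits are all to be allowed. One reaches exactly the continuous 4-concave functions.

(iv) Theorem 6.2 is a statement about the whole class $\mathcal H$, and smaller classes admit more feasible sets. For example, quadratics attain their finite infima on any Minkowski sum of a compact set and a polyhedral cone [9, 12].

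(v) We have not characterized the individual members of $\mathcal F$. The function $\sin x_1$ is in $\mathcal F$, because $x_1$ maps each polyhedron onto a closed interval. It is not in $\mathcal H$, because it is not rigid on any polyhedron containing a tail of the $x_1$-axis.
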